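\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Affine-Invariant Descent and Saddle Points]
{Affine-Invariant Descent and Saddle Points: A Quasianalytic Dichotomy for Coercive Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

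\begin{document}

\begin{abstract}
We determine when an affine-invariant optimization method, given no metric as input, can escape saddle points.
A method may use randomization, memory, derivatives of all orders, and exact searches over the affine hull of the points it has formed.
In every dimension $n\ge3$ we construct a smooth coercive function whose only critical points are two global minimizers and one nondegenerate saddle, and on which no such method gets below the saddle value.
This holds from an open cone of initial points of Gaussian measure at least $1-2e^{-n/34}$.
We also show that Yau's affine normal descent with exact line search converges to a strict saddle from open sets of initial points, for an open set of coercive quartic polynomials.
In the other direction, we give a deterministic affine-invariant safeguard for that method.
In exact arithmetic, for every coercive real-analytic objective and almost every initial point, all cluster points of the safeguarded method are second-order stationary.
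The boundary is exact: for the coercive functions of a Denjoy--Carleman class on $\R^n$, $n\ge3$, such a method exists if and only if the class is quasianalytic.
The positive half rests on a rigidity theorem for the level sets of coercive quasianalytic functions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Two properties are commonly asked of a method for the smooth problem
\[
\min_{x\in\R^n}f(x).
\]
The first is affine invariance: the iterates should not depend on the coordinates in which the problem is written.
The second matters when $f$ is nonconvex: the method should not stop at saddles.
It should approach \emph{second-order stationary} points, where $\nabla f=0$ and $\nabla^2f\succeq0$.

Each property has a large literature.
Gradient descent avoids strict saddles from almost every initial point \cite{LSJR,MB}, and perturbed gradient descent escapes them efficiently \cite{Jin}.
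Cubic regularization \cite{NP} and Newton methods that reflect negative eigenvalues \cite{Dauphin,PMR} were designed for the same purpose.
All of these use a Euclidean norm.
Affine-invariant global guarantees, on the other hand, have mostly been obtained for convex problems \cite{NN,AGJ,KSJ,Hanzely}.

Yau's affine normal descent (YAND) aims at both goals.
It was developed by Niu, Sheshmani and Yau \cite{YAND} from an idea of Cheng, Cheng and Yau \cite{CCY}, and has since been applied to polynomial objectives \cite{LogDet,Portfolio}.
Its direction is the affine normal of the current level set, oriented downhill, so no ambient metric has to be prescribed.
For nonconvex functions, \cite{YAND} proves first-order convergence under an angle condition.
The planar experiments there escape saddles, except from a symmetric initial point.
This leads to the following question:

\emph{Can a method that takes all of its geometry from the objective be guaranteed to escape saddle points?}

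The answer turns out to depend on the regularity of $f$.
The level sets of a quadratic saddle are hyperboloids, and their symmetry group is noncompact.
No probability distribution of escape steps is invariant under this group.
A smooth coercive function can be exactly quadratic on a large cone, and this traps every invariant method.

An analytic function cannot be patched together in this way.
It may still be degenerate enough to keep a method inside a proper affine subspace.
Our main geometric result is that, for coercive $f$ and almost every initial point, a suitable method loses nothing by this.
The subspace generated by one Hessian and repeated gradient evaluations meets every level set of $f$.
Moreover, distances to level sets measured inside it are comparable to the true distances.

The contributions of this paper are as follows.
\begin{itemize}
\item For $n\ge3$, one smooth coercive function with no spurious local minima defeats every local affine-invariant method, randomized or not, from a large open cone of initial points (Theorem~\ref{thm:impossible}).
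\item For $n\ge3$, YAND with exact line search has a saddle with an open basin, for an open set of coercive quartic polynomials (Theorem~\ref{thm:yand}).
\item We prove the rigidity statement above for all coercive quasianalytic functions (Theorem~\ref{thm:section}). Critical points may be degenerate or nonisolated.
\item We give a deterministic, affine-invariant safeguarded YAND. For these functions it reaches second-order stationarity from almost every initial point (Theorem~\ref{thm:converge}).
\item For coercive functions in a Denjoy--Carleman class and $n\ge3$, we conclude that local affine-invariant saddle escape is possible exactly when the class is quasianalytic (Theorem~\ref{thm:dichotomy}).
\end{itemize}

The positive result assumes exact arithmetic.
It comes with an $O(\varepsilon^{-3/2})$ iteration bound, but the constant depends on the objective and the initial point.
We claim neither uniform constants nor numerical stability.
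The negative results do not concern methods such as BFGS whose input includes an initial metric.
Table~\ref{tab:comparison} places the results side by side.

\begin{table}[t]
\centering
\caption{Affine invariance and second-order guarantees for $n\ge3$.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{L{4.1cm}L{1.7cm}L{4.1cm}L{4.6cm}}
\toprule
Method & Affine invariant & Coercive objectives & Second-order stationarity\\
\midrule
Cubic regularization \cite{NP} & No & Lipschitz Hessian & From every initial point\\
\addlinespace
Any local invariant method & Yes & $C^\infty$ or Gevrey of order $>1$ & Impossible in general\\
\addlinespace
YAND, exact line search \cite{YAND} & Yes & Quartic polynomials & Fails on an open set\\
\addlinespace
Safeguarded YAND & Yes & Quasianalytic & From almost every initial point\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are classical.
Confinement of trajectories by symmetry goes back at least to \cite{Palais}, and it explains the symmetric example in \cite{YAND}.
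Lemma~\ref{lem:boost} is an elementary relative of Furstenberg's lemma on invariant measures \cite{Furstenberg}.
The attraction of the undamped Newton iteration to saddles is well known \cite{Dauphin}.
Our subspaces are nonlinear Krylov spaces, and they behave like the sections of a polar action \cite{PT}, although no group is assumed to act.
We move them by Kato's transport of projections \cite[\S II.4.2]{Kato}, and inside them we use the cubic step of Nesterov and Polyak \cite{NP}.

The paper is organized as follows.
Section~\ref{sec:model} fixes the model.
Section~\ref{sec:impossible} proves the impossibility theorem, and Section~\ref{sec:yand} treats YAND.
Section~\ref{sec:sections} proves the rigidity theorem.
Section~\ref{sec:algorithm} presents the safeguarded method and the dichotomy.

\section{Affine-invariant methods}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm and the corresponding operator norm.
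A function is \emph{coercive} if $f(x)\to\infty$ as $|x|\to\infty$.

\subsection{The model}

Let $\mathcal F$ be a class of smooth functions on $\R^n$ that is closed under invertible affine changes of variables.
A \emph{method} assigns to each $f\in\mathcal F$ and $x_0\in\R^n$ a random sequence $X_0=x_0,X_1,X_2,\dots$ in $\R^n$.
The sequence lists all points formed by the method, including trial points.
A direction $d$ at $x$ is recorded as the point $x+d$.

\begin{definition}[Invariance and locality]\label{def:method}
A method is \textbf{affine invariant} if, for every invertible affine map $T$, its sequence for $(f\circ T^{-1},Tx_0)$ has the law of $(TX_k)_{k\ge0}$.
It is \textbf{equi-affine invariant} if this holds whenever the linear part of $T$ has determinant one.

A method is \textbf{local} if the following holds whenever $f,\tilde f\in\mathcal F$ agree on an open set $O$.
For every $k$, the laws of $(X_0,\dots,X_{k+1})$ under $(f,x_0)$ and $(\tilde f,x_0)$ agree on the event that the affine hull of $X_0,\dots,X_k$ lies in $O$.
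\end{definition}

Locality is a weak requirement.
A local method may inspect $f$ and all its derivatives on the whole affine hull of its earlier points.
Exact global line searches and subspace searches are therefore allowed.
There is no restriction on memory, computation, or continuity.

\subsection{The affine normal in invariant form}

At a point $x$, write $g=\nabla f(x)$ and $H=\nabla^2f(x)$.
Suppose that $H$ is invertible and $\sigma:=g^\top H^{-1}g\ne0$, and put
\[
N=H^{-1}g,\qquad P=I-\frac{Ng^\top}{\sigma},\qquad \lambda=\frac1{n+1}.
\]

\begin{lemma}[Invariant formula]\label{lem:formula}
The affine normal line of the level set through $x$ is spanned by
\begin{equation}\label{eq:normal}
d=-N+\lambda\,PH^{-1}\bigl(D^3f[N,N,\cdot]-\sigma\,\nabla\log|\det H|\bigr),
\qquad g^\top d=-\sigma .
\end{equation}
\end{lemma}

\begin{proof}
The tangent space $g^\perp$ is the $H$-orthogonal complement of $N$, and $H[N,N]=\sigma\neq0$.
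So the tangential Hessian $B$ is invertible, with inverse form $H^{-1}-NN^\top/\sigma$.

Take orthonormal coordinates whose last axis is along $g$.
The level set has dimension $n-1$, and formula (2.1) of \cite{YAND} reads
\[
d\propto\bigl(B^{-1}(c-\lambda|g|\tau),\,-1\bigr),
\qquad c_i=f_{ni},\qquad \tau_i=\sum_{p,q}(B^{-1})_{pq}f_{pqi}.
\]
Equivalently, $H[d,e]=\lambda(g^\top d)\,\tau^\top e$ for all $e\perp g$.
By the expression for $B^{-1}$,
\[
\sigma\,\tau^\top e=\sigma\,e^\top\nabla\log|\det H|-D^3f[N,N,e].
\]
Since $g^\top P=0$ and $H[N,e]=0$, the vector \eqref{eq:normal} satisfies this condition.
\end{proof}

A related log-determinant formula is developed in \cite{LogDet}.
Every term of \eqref{eq:normal} transforms as a vector under affine changes of variables.
The \emph{exact YAND step} minimizes $f$ on the ray $\{x+\alpha\sgn(\sigma)d:\alpha\ge0\}$.

\subsection{Regularity classes}

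Let $M=(M_k)_{k\ge0}$ be nondecreasing and log-convex, with $M_0=1$.
The \emph{Denjoy--Carleman class} $C^M$ consists of the smooth functions that satisfy, on each compact set and for some constant $C$,
\[
|\partial^\alpha f|\le C^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all }\alpha .
\]
It contains the real-analytic functions and is closed under sums, products and composition \cite[\S1]{Thilliez}.
The class is \emph{quasianalytic} if
\begin{equation}\label{eq:DC}
\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty .
\end{equation}
We use the Denjoy--Carleman theorem \cite[Theorems 19.10 and 19.11]{Rudin} in the following form.
If \eqref{eq:DC} holds, a function in $C^M(\R)$ with a zero of infinite order vanishes identically.
If \eqref{eq:DC} fails, $C^M(\R)$ contains a nonzero function of compact support.

The choice $M_k=1$ gives the real-analytic functions, which include all polynomials.
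The Gevrey classes $M_k=(k!)^{s-1}$, $s>1$, are not quasianalytic.

\begin{lemma}[Zeros of differential polynomials]\label{lem:zeros}
Let $f$ lie in a quasianalytic class, and let $\mathcal A$ be the algebra of polynomials in the partial derivatives of $f$.
On any line, a function $h\in\mathcal A$ either vanishes identically or has only isolated zeros of finite order.
If $h(x)\ne0$, then $\{h\ne0\}$ has full measure in $\R^n$ and is dense in every affine subspace through $x$.
\end{lemma}

\begin{proof}
Derivatives of $f$ of order at most $j$ belong to the class defined by $(M_{k+j}/M_j)_{k\ge0}$.
This sequence also satisfies \eqref{eq:DC}, which gives the first claim.
The second follows by considering the lines through $x$.
\end{proof}

\section{When is escape impossible?}\label{sec:impossible}

\subsection{Invariant random steps at a quadratic saddle}

\begin{lemma}[Confinement to a line]\label{lem:boost}
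Let $\langle\cdot,\cdot\rangle$ be a nondegenerate symmetric form on $\R^n$.
Suppose that $\langle x,x\rangle\ne0$ and that the form is indefinite on the orthogonal complement $x^\perp$.
Let $X$ be a random vector whose law is invariant under every linear isometry of determinant one that fixes $x$.
Then $X\in\R x$ almost surely.
\end{lemma}

\begin{proof}
Let $a\in x^\perp$ be a nonzero null vector, and choose a null vector $b\in x^\perp$ with $\langle a,b\rangle=1$.
Define $T$ by $Ta=a/2$, $Tb=2b$, and $T=I$ on $\{a,b\}^\perp$.
This is an isometry of determinant one that fixes $x$, and $\langle TX,a\rangle=2\langle X,a\rangle$.
Hence, for $t>0$,
\[
\mathbb P(|\langle X,a\rangle|>t)=\mathbb P(|\langle X,a\rangle|>2^jt)\longrightarrow0\qquad(j\to\infty).
\]
So $\langle X,a\rangle=0$ almost surely.
The space $x^\perp$ is nondegenerate and indefinite, so it has a basis of null vectors.
Therefore $X\in(x^\perp)^\perp=\R x$ almost surely.
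\end{proof}

\subsection{One function that defeats every method}

Write $x=(x',x_n)\in\R^{n-1}\times\R$, and put
\[
J=\diag(1,\dots,1,-1),\qquad \mathcal K=\{x:8x_n^2<|x'|^2\}.
\]

\begin{theorem}[Impossibility of invariant saddle escape]\label{thm:impossible}
Let $n\ge3$, and suppose that $C^M$ is not quasianalytic.
There is a coercive $f\in C^M(\R^n)$ with the following properties.
\begin{itemize}
\item[(i)] Its only critical points are a saddle at $0$, with $f(0)=0$, and two global minimizers, with value at most $-1/2$. All three are nondegenerate.
\item[(ii)] Its gradient and Hessian are globally Lipschitz, with constants independent of $n$.
\item[(iii)] For every local equi-affine invariant method and every $x_0\in\mathcal K$, almost surely all the points $X_k$ lie on the line $\R x_0$. On this line $f\ge0$ and $\nabla^2f=J$.
\end{itemize}
The cone $\mathcal K$ has standard Gaussian measure at least $1-2e^{-n/34}$.
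\end{theorem}

\begin{proof}
\textbf{Step 1 (Construction).}
Start from a nonzero compactly supported function in $C^M(\R)$.
By squaring, translating, rescaling and symmetrizing it, we obtain a probability density $\beta\in C^M(\R)$ that is supported in $[1,3]$, symmetric about $2$, and positive at $2$.
Let $\varphi''=\beta$, with $\varphi=0$ on $(-\infty,1]$.
Then $\varphi\in C^M(\R)$ is convex, and $\varphi(t)=t-2$ for $t\ge3$.
With $u=|x'|^2$ and $v=x_n^2$, define
\[
f(x)=\frac{u-v}{2}+\Bigl(1+\frac u8\Bigr)\,\varphi\Bigl(\frac{v}{1+u/8}\Bigr).
\]
This function belongs to $C^M$.
Since $\varphi(t)\ge t-2$, we have $f\ge u/4+v/2-2$, so $f$ is coercive.

\textbf{Step 2 (Critical points).}
Put $t=v/(1+u/8)$.
We have $t\varphi'(t)-\varphi(t)=\int_0^ts\beta(s)\,ds\in[0,2]$, and therefore
\[
\partial_uf=\frac12-\frac{t\varphi'(t)-\varphi(t)}8\ge\frac14,
\qquad
\partial_vf=\varphi'(t)-\frac12 .
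\]
The second expression vanishes only at $t=2$.
So the critical points are $0$ and $\pm\sqrt2\,e_n$.
The Hessian is $J$ at the origin and $\diag(2\partial_uf\cdot I,\,8\beta(2))\succ0$ at the other two points.
Their common value is $-1+\varphi(2)\le-1/2$.
This proves (i).

\textbf{Step 3 (Derivative bounds).}
Replace $1+u/8$ by $r^2+u/8$ in the definition of $f$.
The resulting function of $(x,r)$ is homogeneous of degree two.
It extends smoothly to $\R^{n+1}\setminus\{0\}$, because $\varphi$ is affine on $[3,\infty)$.
Its second and third derivatives are thus bounded on $\{r=1\}$.
Every line in $\R^n$ lies in a three-dimensional subspace containing $e_n$, on which $f$ is isometric to the function for $n=3$.
So the bounds do not depend on $n$, which proves (ii).

\textbf{Step 4 (Confinement).}
On the open set $O_0=\{v<1+u/8\}$ we have $f(x)=\frac12x^\top Jx$.
For $x_0\in\mathcal K$, the line $\ell=\R x_0$ lies in $O_0$, and $x_0^\top Jx_0>0$.
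The $J$-orthogonal complement of $x_0$ has signature $(n-2,1)$, so it is indefinite.

Assume inductively that $X_0,\dots,X_k\in\ell$ almost surely.
Let $T$ be a linear $J$-isometry of determinant one that fixes $x_0$.
The functions $f$ and $f\circ T^{-1}$ agree on the open set $O_0\cap TO_0$, which contains $\ell$.
By locality, $X_{k+1}$ has the same law for both objectives.
By invariance, its law for $f\circ T^{-1}$ is the law of $TX_{k+1}$ for $f$.
Thus $X_{k+1}$ and $TX_{k+1}$ have the same law, and Lemma~\ref{lem:boost} gives $X_{k+1}\in\ell$ almost surely.
This proves (iii).

\textbf{Step 5 (Size of the cone).}
For a standard Gaussian vector $x$,
\[
\mathbb P(x\notin\mathcal K)\le\mathbb E\,e^{(8x_n^2-|x'|^2)/32}
=\sqrt2\,(17/16)^{-(n-1)/2}\le2e^{-n/34}.\qedhere
\]
\end{proof}

\begin{remark}[The example is otherwise easy]
Gradient descent with a small constant step minimizes this function from almost every initial point \cite{LSJR}.
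Ill-conditioning plays no role in (iii), since the Hessian has eigenvalues $\pm1$ at every point visited.
An invariant method sees the negative curvature, but it cannot select a direction of negative curvature, even at random.
\end{remark}

\subsection{Polynomial examples without coercivity}

\begin{example}[Overparametrized least squares]\label{ex:product}
Let $u_i,v_i\in\R^r$ with $r\ge2$, let $b_i\ne0$, and consider the quartic
\[
f(u,v)=\sum_{i=1}^m(u_i^\top v_i-b_i)^2 .
\]
At a critical point, each block $(u_i,v_i)$ either satisfies $u_i^\top v_i=b_i$ or vanishes.
A vanishing block has an indefinite Hessian.
So the second-order stationary points are exactly the global minimizers.

The form $u_i^\top v_i$ has signature $(r,r)$, and its isometries preserve $f$ globally.
Suppose that all the initial products $u_i^\top v_i$ are nonzero.
By Lemma~\ref{lem:boost}, every equi-affine invariant method, \emph{local or not}, keeps each block on the line spanned by its initial value.
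No product $u_i^\top v_i$ can then change sign.
From a standard Gaussian initial point, the method therefore has no second-order stationary cluster point, with probability at least $1-2^{-m}$.

The same argument applies to $(x^\top Jx+1)^2$ in any dimension $n\ge3$, for $x_0^\top Jx_0>0$.
\end{example}

\section{Saddle traps for YAND}\label{sec:yand}

The examples above have exact symmetries.
For YAND itself, failure persists under perturbation of both the objective and the initial point.

\begin{theorem}[An open set of saddle traps]\label{thm:yand}
Let $n\ge3$ and
\[
f_0(x)=\tfrac12x^\top Jx+\tfrac12(x_1^2x_2+x_1x_2^2)+|x|^4 .
\]
Every quartic polynomial $f$ with coefficients sufficiently close to those of $f_0$ is coercive and has a nondegenerate saddle near $0$.
From a nonempty open set of initial points, YAND with exact line search converges to this saddle.
\end{theorem}

\begin{proof}
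Coercivity and the nondegenerate critical point persist under small perturbations.
After an affine change close to the identity and the subtraction of a constant, we may assume that $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=J$.
Write $\langle x,y\rangle=x^\top Jy$, let $S=D^3f(0)$, and put $(\tr S)_i=\sum_pJ_{pp}S_{ppi}$.

We describe directions near the first axis by $x\propto(1,a,\zeta)$, and directions near the second by $x\propto(a,1,\zeta)$, where $\zeta\in\R^{n-2}$.
Let $\Gamma_\eta$ be the union of the two double cones $\{|a|\le\eta,\ |\zeta|\le\eta\}$.
The cubic part of $f_0$ vanishes on both axes.
Hence, for small $\eta$ and $f$ near $f_0$,
\begin{equation}\label{eq:cone}
\langle x,x\rangle\ge\tfrac12|x|^2,\qquad f(x)\ge\tfrac14|x|^2\qquad\text{for all }x\in\Gamma_{2\eta}.
\end{equation}
All $O(\cdot)$ terms below are uniform for $f$ near $f_0$ and small nonzero $x\in\Gamma_\eta$.

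\textbf{Step 1 (The direction).}
Let $P_x$ be the $J$-orthogonal projection onto $x^\perp$.
Taylor expansion gives
\[
N=x-\tfrac12JS[x,x,\cdot]+O(|x|^3),\qquad
\sigma=\langle x,x\rangle+O(|x|^3),\qquad
P=P_x+O(|x|).
\]
In particular $\sigma>0$, so \eqref{eq:normal} is the downhill affine normal.
It satisfies $d=-x+O(|x|^2)$ and $P_xd=\Theta(x)+O(|x|^3)$, where
\[
\Theta(x)=P_xJ\Bigl(\bigl(\tfrac12+\lambda\bigr)S[x,x,\cdot]-\lambda\langle x,x\rangle\tr S\Bigr).
\]

\textbf{Step 2 (The line search).}
For $\alpha\ge2$, the point $x+\alpha d=-(\alpha-1)(x+O(|x|^2))$ lies in $\Gamma_{2\eta}$ and has norm at least $|x|/2$.
By \eqref{eq:cone}, its value exceeds $f(x+d)=O(|x|^4)$.
So every minimizer $x^+=x+\alpha d$ on the ray has $0<\alpha<2$, and $\nabla f(x^+)^\top d=0$.
This gives
\[
\langle x^+,d\rangle=O(|x^+|^2|x|).
\]
The left side equals $(\alpha-1)\langle x,x\rangle+O(|x|^3)$.
Thus $\alpha=1+O(|x|)$ and $x^+=O(|x|^2)$.
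Using the displayed estimate again, we get $\langle x^+,x\rangle=O(|x|^4)$.
Hence
\begin{equation}\label{eq:step}
x^+=P_xx^++O(|x|^3)=\Theta(x)+O(|x|^3).
\end{equation}

\textbf{Step 3 (The map on directions).}
For $f_0$ we have $S_{112}=S_{122}=1$, and the only other nonzero entries are their permutations.
So $\tr S=(1,1,0)$, and
\[
\Theta(1,0,\zeta)=\bigl(0,\tfrac12,\lambda\zeta\bigr)+O(|\zeta|^2).
\]
The same formula holds with the first two coordinates exchanged.
For $f$ near $f_0$, the map $\Theta$ therefore sends directions near either axis to directions near the other.
Since $\langle x,\Theta(x)\rangle=0$, in our coordinates it has the form
\[
\zeta^+=Z(a,\zeta),\qquad a^+=-a-\langle\zeta,\zeta^+\rangle,
\]
with one smooth function $Z$ for each axis.

For $f_0$ we have $Z(a,0)=0$ and $\partial_\zeta Z(0,0)=2\lambda I$, where $2\lambda\le1/2$.
Fix $\eta\le1/12$ so small that, for all $f$ near $f_0$,
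\[
|\partial_\zeta Z|\le\tfrac23,\qquad |\partial_aZ|\le1\qquad\text{on }\Gamma_\eta,
\]
and the dominant coordinate of $\Theta(x)$ is at least $|x|^2/4$ there.

\textbf{Step 4 (Trapping).}
Let $r_k$ be the norm of the $k$th iterate and $(a_k,\zeta_k)$ its direction.
As long as the iterates stay in $\Gamma_\eta$, they alternate between the two cones.
By \eqref{eq:step}, they satisfy $0<r_{k+1}=O(r_k^2)$ and
\[
\zeta_{k+1}=Z(a_k,\zeta_k)+O(r_k),\qquad
a_{k+1}=-a_k-\langle\zeta_k,\zeta_{k+1}\rangle+O(r_k).
\]
Put $D_k=|\zeta_{k+2}-\zeta_k|$.
Subtracting consecutive instances of the second relation gives
\[
|a_{k+2}-a_k|\le\eta D_k+O(r_k).
\]
The first relation then gives
\[
D_{k+1}\le\bigl(\tfrac23+\eta\bigr)D_k+O(r_k)\le\tfrac34D_k+O(r_k).
\]
So every partial sum of the $D_k$ is at most $4D_0+O(r_0)$.

Take $f$ close enough to $f_0$, the initial direction close enough to the first axis, and $r_0$ small.
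Then the first three iterates lie in $\Gamma_{\eta/20}$, and $D_0\le\eta/10$.
By induction,
\[
|a_k|,\ |\zeta_k|\le\frac{\eta}{20}+\frac{2\eta}5+O(r_0)<\eta\qquad\text{for all }k .
\]
Hence $r_k\to0$.
The conditions on the initial point hold on a nonempty open set.
\end{proof}

\begin{remark}[Newton's direction]
With $\lambda=0$, the same proof applies to the Newton direction with exact line search.
\end{remark}

\section{Gradient sections and level-set rigidity}\label{sec:sections}

An invertible Hessian converts gradients into vectors in an invariant way, even when it is indefinite.
Repeating this conversion generates an affine subspace.
In this section we write $H(x)=\nabla^2f(x)$.

\begin{definition}[Gradient section]
Suppose that $H(x)$ is invertible, and let $W$ be a linear subspace.
The affine subspace $L=x+W$ is a \textbf{gradient section at $x$} if
\[
\nabla f(y)\in H(x)W\qquad\text{for all }y\in L .
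\]
\end{definition}

The whole space is a gradient section, and an intersection of gradient sections at $x$ is again one.
So there is a smallest gradient section at $x$, which we write as $x+W(x)$.

For a nondegenerate quadratic function, the smallest section at a noncritical point is the Newton line.
In Theorem~\ref{thm:impossible} it is the line $\R x_0$, which misses every level below the saddle.
Coercivity and quasianalyticity together exclude this behavior.

\begin{theorem}[Gradient sections meet all nearby level sets]\label{thm:section}
Let $f$ be coercive and belong to a quasianalytic class.
There are a constant $\Lambda$ and an open set $\Omega\subset\R^n$ of full measure, on which $H$ is invertible, with the following property.
If $L$ is a gradient section at a point of $\Omega$, then for all $a\in L$ and $z\in\R^n$ there is $y\in L$ with
\begin{equation}\label{eq:section}
\boxed{\quad f(y)=f(z),\qquad |y-a|\le\Lambda\,|z-a| .\quad}
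\end{equation}
\end{theorem}

The idea is to slide the smallest section along the segment from $a$ to $z$ without changing the restriction of $f$.
The motion may meet singular points.
Coercivity keeps it bounded, and quasianalyticity makes bounded singularities removable.

\begin{proof}
\textbf{Step 1 (The Hessian is positive definite somewhere).}
Let $x^\star$ be a minimizer, and choose $R$ with $f>f(x^\star)+1$ on the sphere $|x-x^\star|=R$.
For $|p|<1/R$, the function $f(x)-p^\top x$ attains its minimum over the enclosed ball at an interior point.
There $\nabla f=p$ and $H\succeq0$.
By Sard's theorem we may take $p$ to be a regular value of $\nabla f$, and then $H\succ0$.
So $\Omega_+=\{H\succ0\}$ is open and nonempty.

\textbf{Step 2 (The regular set).}
Suppose that $H(x)$ is invertible.
Then $x+W$ is a gradient section at $x$ if and only if
\begin{equation}\label{eq:jets}
D^{j+1}f(x)[w_1,\dots,w_j,\cdot]\in H(x)W\qquad\text{for all }j\ge0\text{ and }w_1,\dots,w_j\in W .
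\end{equation}
Necessity follows by differentiation.
For sufficiency, let $u\perp H(x)W$.
Then $\partial_uf$ vanishes to infinite order at $x$ along every line through $x$ in $x+W$.
By Lemma~\ref{lem:zeros}, it vanishes on $x+W$.

Let $\mathcal V$ be the smallest family of vector fields that contains $\operatorname{adj}(H)\nabla f$ and is closed under the operations
\[
(V_1,\dots,V_j)\longmapsto\operatorname{adj}(H)\,D^{j+1}f[V_1,\dots,V_j,\cdot].
\]
The components of these fields lie in $\mathcal A$.
By \eqref{eq:jets} and multilinearity, their values at $x$ span $W(x)$.

Let $m$ be the largest dimension of $W(x)$ over the points where $H$ is invertible.
We have $m\ge1$, since $\nabla f$ does not vanish identically on $\Omega_+$.
Choose $m$ fields in $\mathcal V$ that are independent at some point, and use them as the columns of a matrix $V$.
By Lemma~\ref{lem:zeros}, $\det(V^\top V)$ is nonzero on a dense set, hence somewhere in $\Omega_+$.
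Therefore
\[
h:=\det H\cdot\det(V^\top HV)\in\mathcal A
\]
is not identically zero.
Put $\Omega=\{h\ne0\}$, which is open and has full measure.

On $\Omega$ we have $W(x)=\range V(x)$, by the maximality of $m$.
The matrix
\[
\Pi=V(V^\top HV)^{-1}V^\top H
\]
is the projection onto $W(x)$ with kernel $(H(x)W(x))^\perp$.
The product $h\Pi$ extends smoothly to $\R^n$.
By the definition of a gradient section,
\begin{equation}\label{eq:orth}
\nabla f(y)=\Pi(x)^\top\nabla f(y)\qquad\text{for }x\in\Omega,\ y\in x+W(x).
\end{equation}

\textbf{Step 3 (Uniform bounds for charts).}
Fix $\bar x\in\Omega$, and put $F(w)=f(\bar x+V(\bar x)w)$ for $w\in\R^m$.
A \emph{chart at $x\in\Omega$} is a point $c\in x+W(x)$ together with an $n\times m$ matrix $A$ such that
\[
\range A=W(x),\qquad f(c+Aw)=F(w)\quad\text{for all }w\in\R^m .
\]
Thus $(\bar x,V(\bar x))$ is a chart at $\bar x$.
For a chart at $x$, put $A^\sharp=(A^\top A)^{-1}A^\top\Pi(x)$, so that $\Pi(x)=AA^\sharp$.
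We claim that there are constants $\Lambda_1,\Lambda_2$ such that every chart, at every point of $\Omega$, satisfies
\begin{equation}\label{eq:bounds}
|A|\le\Lambda_1,\qquad |A^\sharp|\le\Lambda_2 .
\end{equation}

By coercivity, $K=\{f\le\max_{|w|\le1}F(w)\}$ is compact.
It contains $c+Aw$ for all $|w|\le1$, which bounds $A$.
Next, \eqref{eq:orth} gives
\[
\nabla f(c+Aw)=(A^\sharp)^\top A^\top\nabla f(c+Aw)=(A^\sharp)^\top\nabla F(w).
\]
Since $\nabla^2F(0)=(V^\top HV)(\bar x)$ is invertible, the vectors $\nabla F(w)$ with $|w|\le1$ span $\R^m$.
Fix a basis among them.
The matrix $(A^\sharp)^\top$ maps this basis into the bounded set $\nabla f(K)$, which bounds $A^\sharp$.

\textbf{Step 4 (Transport of a chart).}
Let $(c_0,A_0)$ be a chart at $x\in\Omega$, and write $x=c_0+A_0\omega_0$.
Given $z\in\R^n$, put $z(t)=x+t(z-x)$ and $\Pi(t)=\Pi(z(t))$.
By Lemma~\ref{lem:zeros}, $h(z(t))$ has finitely many zeros in $[0,1]$, each of finite order.
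Call the other times \emph{regular}.

Let $I\subset[0,1]$ be an interval containing $0$ to which $\Pi(t)$ extends smoothly.
The extension is a projection of rank $m$, and differentiating $\Pi^2=\Pi$ gives $\Pi\Pi'\Pi=0$.
On $I$, solve the linear equation
\[
A'=\Pi'A,\qquad A(0)=A_0 .
\]
The solution has rank $m$ for all $t$.
The matrix $Y=A-\Pi A$ satisfies $Y'=-\Pi\Pi'Y$ and $Y(0)=0$, so it vanishes.
Hence $\range A=\range\Pi$, and $\Pi A'=\Pi\Pi'\Pi A=0$.
Define $A^\sharp(t)$ as in Step~3, and set
\[
\omega(t)=\omega_0+\int_0^tA^\sharp(s)(z-x)\,ds,\qquad c(t)=z(t)-A(t)\omega(t).
\]
Then $c(0)=c_0$ and $c'=(z-x)-\Pi(z-x)-A'\omega$, so $\Pi c'=0$.

Fix $w\in\R^m$, and let $y(t)=c(t)+A(t)w$.
We have shown that $\Pi y'=0$.
At regular times $y(t)\in z(t)+W(z(t))$, so \eqref{eq:orth} gives
\[
\frac{d}{dt}f(y(t))=\nabla f(y(t))^\top\Pi(t)\,y'(t)=0 .
\]
Only finitely many times are not regular, and therefore
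\begin{equation}\label{eq:transport}
f(c(t)+A(t)w)=F(w)\qquad\text{for all }t\in I,\ w\in\R^m .
\end{equation}
So $(c(t),A(t))$ is a chart at $z(t)$ at every regular time in $I$.
By \eqref{eq:bounds} and continuity, $|A^\sharp|\le\Lambda_2$ and $|\Pi|\le\Lambda_1\Lambda_2$ throughout $I$.

\textbf{Step 5 (Singularities are removable).}
Suppose that $\Pi(t)$ fails to extend smoothly across some zero of $h(z(t))$ in $[0,1]$, and let $t_1>0$ be the first such zero.
Step~4 applies to $I=[0,t_1)$, so $\Pi$ is bounded there.
Each entry of $\Pi$ is a smooth function divided by $h(z(t))$, and the denominator vanishes at $t_1$ to a finite order $j$.
Boundedness from the left forces the numerator to vanish to order at least $j$.
The quotient is then smooth near $t_1$, a contradiction.
So Step~4 applies with $I=[0,1]$.

\textbf{Step 6 (The smallest sections).}
Transporting the chart at $\bar x$ shows that every point of $\Omega$ has a chart.
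Now let $x\in\Omega$ and $z\in\R^n$ be arbitrary, and transport a chart $(c_0,A_0)$ from $x$ to $z$.
Put $y=c_0+A_0\omega(1)\in x+W(x)$.
By \eqref{eq:transport} and \eqref{eq:bounds},
\[
f(z)=F(\omega(1))=f(y),\qquad
|y-x|=|A_0(\omega(1)-\omega_0)|\le\Lambda_1\Lambda_2|z-x| .
\]
This is \eqref{eq:section} for $a=x$ and $L=x+W(x)$, with $\Lambda=\Lambda_1\Lambda_2$.

\textbf{Step 7 (Arbitrary sections).}
Let $L=x+W$ be a gradient section at $x\in\Omega$, and let $a\in L\cap\Omega$.
Differentiating the defining inclusion gives $H(a)W\subset H(x)W$.
Both Hessians are invertible, so equality holds.
Thus $L$ is also a gradient section at $a$, and it contains $a+W(a)$.
Step~6 gives \eqref{eq:section} for this $a$.

By Lemma~\ref{lem:zeros}, $L\cap\Omega$ is dense in $L$.
For a general $a\in L$, approximate $a$ by points of $L\cap\Omega$ and pass to a convergent subsequence of the corresponding points $y$.
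\end{proof}

\begin{corollary}[Optimization on a section]\label{cor:section}
In the setting of Theorem~\ref{thm:section}, $\min_Lf=\min_{\R^n}f$, and every local minimizer of $f|_L$ is a local minimizer of $f$.
Moreover, $|\nabla f(a)|\le\Lambda|\nabla(f|_L)(a)|$ for all $a\in L$.
\end{corollary}

\begin{proof}
The first two claims are immediate from \eqref{eq:section}.
As $z\to a$, the same inequality gives
$f(z)\ge f(a)-\Lambda|\nabla(f|_L)(a)|\,|z-a|-O(|z-a|^2)$, which proves the third.
\end{proof}

\section{Safeguarded YAND and the dichotomy}\label{sec:algorithm}

\subsection{The algorithm}

The method builds a frame of vectors based at $x_0$, and it measures steps by their coordinates in that frame.
These coordinates do not change under affine transformations of the problem.

Fix once and for all a dense sequence $(\rho_k)_{k\ge0}$ in $\R^n$.
The frame is a matrix $E$ with independent columns, initially empty.
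To \emph{adjoin} a vector means to append it to $E$ if it is not already in $\range E$.

\begin{enumerate}
\item Compute $H_0=\nabla^2f(x_0)$. If it is singular, remain at $x_0$.
\item For $k=0,1,2,\dots$:
\begin{enumerate}
\item \textbf{Probe.} If $E$ has $j$ columns, let $\rho\in\R^j$ consist of the first $j$ entries of $\rho_k$. Adjoin $H_0^{-1}\nabla f(x_0+E\rho)$.
\item \textbf{YAND step.} If \eqref{eq:normal} is defined at $x_k$, let $y_k$ be the exact YAND step with the smallest minimizing $\alpha$. Otherwise let $y_k=x_k$. Adjoin $y_k-x_0$.
\item \textbf{Cubic step.} Write $y_k=x_0+Ew_k$ and $F(w)=f(x_0+Ew)$. For $\mu=1,2,4,\dots$, let $s$ be the lexicographically smallest global minimizer of
\[
m_\mu(s)=\nabla F(w_k)^\top s+\tfrac12s^\top\nabla^2F(w_k)s+\tfrac\mu6|s|^3 .
\]
Take the first $\mu$ for which $F(w_k+s)\le F(w_k)+m_\mu(s)$. Set $s_k=s$ and $x_{k+1}=y_k+Es_k$.
\end{enumerate}
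\end{enumerate}

\subsection{Convergence analysis}

\begin{theorem}[Affine-invariant convergence to second-order points]\label{thm:converge}
On smooth coercive objectives, safeguarded YAND is deterministic, local and affine invariant, and $f(x_k)$ is nonincreasing.
It minimizes every strictly convex quadratic in one iteration.

Suppose in addition that $f$ belongs to a quasianalytic class.
Then the following hold for every $x_0$ in the open full-measure set $\Omega$ of Theorem~\ref{thm:section}.
\begin{itemize}
\item[(i)] The sequence $(x_k)$ is bounded, and all its cluster points are second-order stationary.
\item[(ii)] There is a constant $C$, depending on $f$, $x_0$ and $(\rho_k)$, such that for every $\varepsilon\in(0,1)$ some $k\le C\varepsilon^{-3/2}$ satisfies
\[
|\nabla f(x_k)|\le\varepsilon,\qquad \nabla^2f(x_k)\succeq-\sqrt\varepsilon\,I .
\]
\end{itemize}
\end{theorem}

\begin{proof}
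\textbf{Step 1 (The cubic step).}
By \cite{NP}, every global minimizer $s$ of $m_\mu$ satisfies
\begin{equation}\label{eq:NP}
\begin{gathered}
\nabla F(w_k)+\nabla^2F(w_k)s=-\tfrac\mu2|s|s,\\
\nabla^2F(w_k)\succeq-\tfrac\mu2|s|I,\qquad m_\mu(s)\le-\tfrac{\mu}{12}|s|^3 .
\end{gathered}
\end{equation}
For a fixed frame, $F$ is coercive.
Suppose that $F(w_k)\le f(x_0)$.
Since $m_\mu(s)\le0$ and $\mu\ge1$, all trial points lie in a ball that depends only on $F$.
If $\nabla^2F$ is $\kappa$-Lipschitz on that ball, the test succeeds once $\mu\ge\kappa$.
So the accepted $\mu$ is at most $\max\{1,2\kappa\}$, and by induction
\begin{equation}\label{eq:decrease}
f(x_{k+1})\le f(y_k)-\tfrac1{12}|s_k|^3\le f(x_k)-\tfrac1{12}|s_k|^3 .
\end{equation}
In particular, the iterates are bounded and $\sum_k|s_k|^3\le12(f(x_0)-\min f)$.

\textbf{Step 2 (Invariance).}
Under $\tilde x=Bx+b$, both $H_0^{-1}\nabla f$ and the vector \eqref{eq:normal} are multiplied by $B$.
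By induction the frame becomes $BE$, while $F$, $w_k$ and $s_k$ are unchanged.
This proves affine invariance.
The method uses only derivatives at points it has formed and one line search per iteration, so it is local.
For a strictly convex quadratic, $y_0$ is the minimizer, and so is $x_1$.

\textbf{Step 3 (The frame spans a gradient section).}
Now let $f$ be quasianalytic and $x_0\in\Omega$.
The frame has at most $n$ columns, so it is constant from some iteration $k_0$ on.
Put $L=x_0+\range E$.
Every tail of $(\rho_k)$ is dense, so the probes after $k_0$ are dense in $L$.
None of them enlarges the frame.
By continuity, $\nabla f(y)\in H_0\range E$ for all $y\in L$.
Thus $L$ is a gradient section at $x_0$.

\textbf{Step 4 (From the section to the whole space).}
Let $k\ge k_0$, and let $\delta\in(0,1]$ satisfy $|s_k|\le\delta$.
Below, $C$ denotes constants independent of $k$ and $\delta$.
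By \eqref{eq:NP} and the Lipschitz bound,
\[
|\nabla F(w_k+s_k)|\le C\delta^2,\qquad \nabla^2F(w_k+s_k)\succeq-C\delta I .
\]
Since $E$ is fixed and injective, the same bounds hold for $f|_L$ at $x_{k+1}$.
Corollary~\ref{cor:section} then gives $|\nabla f(x_{k+1})|\le C\delta^2$.

By Taylor's formula, $f(y)\ge f(x_{k+1})-C\delta^3$ for all $y\in L$ with $|y-x_{k+1}|\le\Lambda\delta$.
By Theorem~\ref{thm:section}, the same lower bound holds on the full ball of radius $\delta$ around $x_{k+1}$.
So, for every unit vector $e\in\R^n$,
\[
\delta^2\,e^\top\nabla^2f(x_{k+1})e
\ge f(x_{k+1}+\delta e)+f(x_{k+1}-\delta e)-2f(x_{k+1})-C\delta^3
\ge-C\delta^3 .
\]
Thus $\nabla^2f(x_{k+1})\succeq-C\delta I$.

\textbf{Step 5 (Conclusion).}
By \eqref{eq:decrease}, $s_k\to0$.
Hence Step~4 applies with any fixed $\delta$ for all large $k$, which proves (i).
Also by \eqref{eq:decrease}, at most $C\delta^{-3}$ indices have $|s_k|>\delta$.
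Taking $\delta$ to be a small multiple of $\sqrt\varepsilon$ proves (ii).
\end{proof}

\begin{remark}[Variants]
The proofs of (i) and (ii) use only that step (b) does not increase $f$.
If that step is omitted, these conclusions hold for a method that needs no third derivatives and no exact line search.
If the probe replaces $y_k$ whenever it has a lower value, then $f(x_k)\to\min f$ under the same hypotheses.
Indeed, the probes are dense in $L$, and $\min_Lf=\min f$ by Corollary~\ref{cor:section}.
\end{remark}

\subsection{The dichotomy}

\begin{theorem}[Quasianalytic dichotomy]\label{thm:dichotomy}
Let $n\ge3$, and let $\mathcal F$ be the set of coercive functions in a Denjoy--Carleman class $C^M(\R^n)$.
The following are equivalent.
\begin{itemize}
\item[(a)] The class $C^M$ is quasianalytic.
\item[(b)] There is a deterministic, local, affine-invariant descent method such that, for every $f\in\mathcal F$ and almost every $x_0$, all cluster points of its iterates are second-order stationary.
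\item[(c)] There is a local equi-affine invariant method, possibly randomized, such that, for every $f\in\mathcal F$ and almost every $x_0$, the closure of $\{X_k:k\ge0\}$ contains a second-order stationary point with positive probability.
\end{itemize}
If coercivity is dropped, then {\rm(b)} and {\rm(c)} fail already for nonnegative quartic polynomials that attain their minimum.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:converge} shows that (a) implies (b).
The iterates of a descent method on a coercive function are bounded, so (b) implies (c).
If (a) fails, Theorem~\ref{thm:impossible} contradicts (c) on the open cone $\mathcal K$.
The last statement follows from Example~\ref{ex:product}.
\end{proof}

\section{Conclusion}

In dimension at least three, a local affine-invariant method without a prescribed metric cannot be guaranteed to escape saddles on smooth coercive objectives.
Randomization, higher derivatives and exact searches do not help.
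YAND with exact line search is trapped even for an open set of coercive quartics.

For coercive quasianalytic objectives, which include coercive polynomials, the objective does supply enough geometry from almost every initial point.
Its gradient sections meet all nearby level sets, and an invariant safeguard then yields second-order stationarity.
Among Denjoy--Carleman classes, quasianalyticity is exactly the condition needed.

The main question left open is quantitative.
The constant in Theorem~\ref{thm:converge} depends on the frame, which can be badly conditioned when $f$ is nearly quadratic along the initial Newton line.
It would be interesting to know whether, for polynomials of fixed degree, the frame can be adapted during the run to give a bound polynomial in the dimension.

\end{document}
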